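# The log-concave likelihood for univariate data grouped on one grid has no spurious local maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often available only as counts in intervals. A log-concave density can be fitted to such counts by maximum likelihood, with no bandwidth. However, the density is not identifiable, the log-likelihood is not concave in the log-density, and existing algorithms are not known to find its maximum. We consider univariate data on one finite grid, spanning at least three classes and occupying at least one bounded class. Classes may be unequal, empty or open-ended. We prove that every local maximum with positive likelihood is global, and that the fitted class probabilities are unique. Each class is either fitted exactly or carries a uniquely determined fitted density. The exact EM algorithm converges to these probabilities from every log-concave start that is positive on the range of the grid. The results hold for every sample size, whether or not the true density is log-concave. An explicit example shows that pooling tables on two different grids can create a spurious local maximum.

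## 1. Introduction

Incomes, ages at death and laboratory measurements are commonly published as frequency tables. The classes often have unequal widths, and the outer ones may be open-ended. The task is to estimate a density from the table alone.

In parametric models, likelihood methods for grouped data are well understood. Burridge (1981) and Pratt (1981) showed that the grouped log-likelihood of a location-scale family with a known log-concave shape is concave after reparametrization. If the shape is unknown, one may assume only log-concavity. The maximum likelihood estimator (MLE) is then unique for exact observations (Dümbgen and Rufibach, 2009) and for discrete observations (Balabdaoui et al., 2013). Both are concave problems.

Grouping destroys this concavity. Dümbgen, Hüsler and Rufibach (2007) and Dümbgen, Rufibach and Schuhmacher (2014) developed an Expectation-Maximization (EM) algorithm for binned and censored data. The latter paper proves that an MLE exists and that EM increases the likelihood. It also points out that the data term is *convex* in the log-density. Anderson-Bergman and Yu (2016) give an algorithm for finding a local maximum. Chu, Ling and Yuan (2024) obtain concavity and uniqueness in a different model, where the distribution function is log-concave. For log-concave densities, we know of no earlier proof of uniqueness of the fit or of global convergence.

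Danisman, Jankowski and de Souza (2026) take another route on uniform grids. Their MALC estimator fits a log-concave mass function to the counts, spreads the mass within the classes, and projects the result onto the log-concave densities. The spreading uses an auxiliary Gaussian likelihood, whose maximizer they show to be unique and computable by EM. They observe that the density itself is not identifiable. Their simulations also indicate that the limit of MALC need not be *compatible*, that is, need not have the true class probabilities.

This suggests a question. A table does not determine a log-concave density, but does it determine a closest *histogram of a log-concave density*? If so, can that histogram be found by repeatedly spreading and projecting? Under assumption (A) below, we answer both questions affirmatively.

Section 2 gives the assumptions and an inequality for three classes, which is the key step. Section 3 states the main results. Section 4 contains two examples, the second of which shows that the restriction to one grid cannot be removed. Section 5 concludes. Proofs not given in the text are in the Supplementary Material after the references.

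## 2. Assumptions and preliminary results

Let $-\infty\le a_1<\dots<a_{k+1}\le\infty$. The classes are $I_j=(a_j,a_{j+1})$, and $S=(a_1,a_{k+1})$ is the range of the grid. Let $q=(q_1,\dots,q_k)$ be the observed proportions, or any probability vector. After discarding empty classes at either end, we assume throughout:

**(A)** $k\ge3$, $q_1>0$, $q_k>0$, and $q_j>0$ for at least one bounded class.

If $k\le2$, some uniform density fits the table exactly. The only other excluded case is that all observations fall in two open-ended classes.

Let $\mathcal F$ be the set of log-concave densities on $\mathbb R$, identified when equal almost everywhere. For $f\in\mathcal F$, put
$$p_j(f)=\int_{I_j}f,\qquad \ell(f)=\sum_{j=1}^k q_j\log p_j(f),$$
with $0\log0=0$. We call $f$ *feasible* if $\ell(f)>-\infty$. Since the support of $f$ is an interval, this means that every $p_j(f)$ is positive. Writing $\mathrm{KL}(p,p')=\sum_jp_j\log(p_j/p_j')$, we see that maximizing $\ell$ is the same as minimizing $\mathrm{KL}(q,p(f))$.

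### 2.1 Log-concave projection and stationarity

We use Theorems 2.2, 2.7 and 2.15 of Dümbgen, Samworth and Schuhmacher (2011) in the following form.

**Lemma 1.** *Let $h$ be a probability density with finite mean.*

*(a) A unique $\Pi h\in\mathcal F$ maximizes $\int h\log f$ over $\mathcal F$, and the maximum is finite. The support of $\Pi h$ is the convex hull of the support of $h$.*

*(b) For $f\in\mathcal F$, let $D(x)=\int_{-\infty}^x(x-y)(h-f)(y)\,dy$. Then $f=\Pi h$ if and only if $D\ge0$, $D(\infty)=0$, and $\log f$ is finite and affine on each component of $\{D>0\}$.*

*(c) If densities $h_m$ satisfy $\int(1+|x|)|h_m-h|\to0$, then $\Pi h_m\to\Pi h$ in $L_1$.*

For feasible $f$, let $c_f$ equal $q_j/p_j(f)$ on $I_j$ and zero outside $S$. The density $c_ff$ spreads each observed proportion over its class according to $f$. Define
$$Tf=\Pi(c_ff),\qquad D_f(x)=\int_{-\infty}^x(x-y)\{c_f(y)-1\}f(y)\,dy .$$
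Jensen's inequality on each class gives the usual EM bound
$$\ell(g)-\ell(f)\ge\int c_ff\log(g/f).\tag{1}$$
Hence $\ell(Tf)>\ell(f)$ unless $Tf=f$.

The map $T$ never enlarges the support, so we also need a condition at the endpoints. Let $(s,t)$ be the interior of the support of a feasible $f$. We call $f$ *stationary* if

- **(S1)** $Tf=f$;
- **(S2)** $s=a_1$ or $p_1(f)=q_1$, and likewise $t=a_{k+1}$ or $p_k(f)=q_k$.

By Lemma 1(b), condition (S1) can be checked from the single function $D_f$.

### 2.2 An inequality for three classes

Fix real numbers $A<B$ and $\rho\in(0,1)$. Consider data with proportion $\rho$ to the left of $A$, proportion $1-\rho$ to the right of $B$, and nothing in between.

Let $\mathcal E$ be the set of densities $h$ that are log-affine on an interval $(\xi_h,\xi_h')\supset[A,B]$ and zero elsewhere. For $h\in\mathcal E$, put
$$w_h=\frac{\rho}{\int_{-\infty}^Ah},\qquad w_h'=\frac{1-\rho}{\int_B^\infty h},\qquad K(h)=\rho\log w_h+(1-\rho)\log w_h',$$
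$$\lambda_h=(w_h-1)\,h(\xi_h+),\qquad \lambda_h'=(w_h'-1)\,h(\xi_h'-).$$
Let $h^*$ be the density equal to $w_hh$ left of $A$, to $w_h'h$ right of $B$, and to zero in between.

**Lemma 2.** *Let $f,g\in\mathcal E$. Suppose that $f$ and $f^*$ have the same mean, and that each endpoint of $g$ is finite whenever the corresponding endpoint of $f$ is. Then*
$$K(g)-K(f)+\lambda_f(\xi_f-\xi_g)+\lambda_f'(\xi_g'-\xi_f')\ge0,\tag{2}$$
*where a term involving an infinite endpoint of $f$ is read as zero. Equality holds only if $g=f$.*

Thus the improvement in fit from changing the slope and the endpoints is bounded by a *linear* function of the endpoints. The proof uses the density-quantile function of Parzen (1979). Matsuda and Wong (2026) use a different convexity on the quantile scale for Wasserstein projection.

## 3. Main Method

The method is the EM algorithm of Dümbgen, Rufibach and Schuhmacher (2014), with each step carried out exactly.

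1. Choose $f_0\in\mathcal F$ positive on $S$, for example a Gaussian density.
2. Given $f_m$, form the ungrouped density $c_{f_m}f_m$.
3. Let $f_{m+1}=Tf_m$ be its log-concave projection, and return to Step 2.

Steps 2 and 3 resemble the last step of MALC. Here, however, the distribution within a class depends on the class and is updated.

### 3.1 Global optimality and uniqueness

**Theorem 3.** *Assume (A). Then $\ell$ attains its maximum on $\mathcal F$, and the following are equivalent for a feasible $f$:*

*(i) $f$ is a global maximizer of $\ell$;*

*(ii) $f$ is a local maximizer of $\ell$ on $\mathcal F$ with respect to the $L_1$ distance;*

*(iii) $f$ is stationary.*

For finite $a_1$, existence is due to Dümbgen, Rufibach and Schuhmacher (2014). The substance of the theorem is that (iii) implies (i).

To prove it, we cut a stationary $f$ at the zeros of $D_f$, and cut a competitor $g$ at the matching within-class quantiles. An induction reduces the comparison on each piece to Lemma 2. The linear terms in (2) then cancel between neighbouring pieces. The equality case gives the next result.

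**Theorem 4.** *Assume (A). All maximizers of $\ell$ have the same class probabilities $\hat p=\hat p(q)$, and they coincide on every class with $\hat p_j\ne q_j$. Moreover, every feasible $g$ satisfies*
$$\max_{\mathcal F}\ell-\ell(g)\ \ge\ \kappa\,\mathrm{KL}(\hat p,p(g)),\qquad \kappa=\min_j q_j/\hat p_j .\tag{3}$$

Non-uniqueness of the MLE is therefore confined to the classes that are fitted exactly.

**Theorem 5.** *Assume (A), and let $f_0\in\mathcal F$ be positive on $S$. Then the $L_1$ distance from $f_m$ to the set of maximizers tends to zero. In particular, $p(f_m)\to\hat p$, and $f_m$ converges in $L_1$ on every class with $\hat p_j\ne q_j$.*

### 3.2 Consistency and compatibility

If some log-concave density reproduces the table, then $\hat p=q$, and every limit point of the algorithm reproduces it too. The population version is as follows.

**Corollary 6.** *Fix a grid with $k\ge3$. The map $q\mapsto\hat p(q)$ is locally Lipschitz on the strictly positive probability vectors. Let $q^{(n)}$ be the proportions in an IID sample of size $n$ from a distribution on $S$ with strictly positive class probabilities $q^{(0)}$. Then $\hat p(q^{(n)})\to\hat p(q^{(0)})$ almost surely, with error $O_P(n^{-1/2})$. If the distribution has a log-concave density, then $\hat p(q^{(0)})=q^{(0)}$.*

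### 3.3 Hidden concavity

Uniqueness also yields a nonparametric counterpart of the theorem of Burridge and Pratt.

**Theorem 7.** *Let $g_0,g_1\in\mathcal F$ and $0<\gamma<1$. For every finite family of disjoint intervals, there is a $g\in\mathcal F$ such that each interval $C$ of the family satisfies*
$$\int_Cg\ \ge\ \Big(\int_Cg_0\Big)^{1-\gamma}\Big(\int_Cg_1\Big)^{\gamma}.$$

Consequently the set
$$\{y\in\mathbb R^k:\text{ some }f\in\mathcal F\text{ has }p_j(f)\ge e^{y_j}\text{ for all }j\}$$
is convex. Maximum likelihood maximizes the linear function $\sum_jq_jy_j$ over this set.

## 4. Results

We now work through two explicit examples.

### 4.1 A log-concave table with no compatible density

Take the counts $1,2,4,2,1$ on five unit classes covering $(-5/2,5/2)$. This sequence is log-concave, so discrete log-concave smoothing leaves it unchanged.

Let $f_\theta\propto e^{-\theta|x|}$ on $S$. Since $\ell(f_\theta)\to-\infty$ as $|\theta|\to\infty$, there is a critical point $\theta$. Write $c=c_{f_\theta}$. By symmetry and the score equation, $(c-1)f_\theta$ has zero mass and zero first moment on $(0,5/2)$. On the three cells into which the grid cuts this interval, $c-1$ therefore either vanishes or alternates in sign.

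With $z=e^{-\theta/2}$, the three values of $c$ are proportional to
$$2,\qquad \frac{2}{z+z^2},\qquad \frac1{z^3+z^4}.$$
The middle value is at least as large as both others only if $z+z^2\le1$ and $2z^2\ge1$, which is impossible. The signs are thus $+,-,+$. It follows that $2z^2<1$, so $\theta>0$, and that $D_{f_\theta}>0$ on $S$ except at the origin, where it vanishes.

Hence $f_\theta$ is stationary. By Theorems 3 and 4 it is the unique MLE over all of $\mathcal F$. Numerically, $\theta\approx0.81$ and
$$\hat p\approx(0.095,\ 0.213,\ 0.384,\ 0.213,\ 0.095).$$
Since $c\not\equiv1$, no log-concave density reproduces this table. An analogous gap between discrete and continuous shape constraints is known in 3-monotone interpolation (Cibulka, Matoušek and Paták, 2014).

### 4.2 Pooling two grids

Consider the following table together with its mirror image about zero.

| Class | $(-1000,-999)$ | $(-999,-1)$ | $(-1,1000)$ |
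|---|---|---|---|
| Count | 1 | 0 | 950 |

Let $C_1,\dots,C_4$ be the occupied classes of the two tables, with counts $n_i$. The pooled log-likelihood is $L(g)=\sum_in_i\log\int_{C_i}g$.

**Theorem 8.** *The uniform density on $(-1000,1000)$ is a strict local maximizer of $L$ on $\mathcal F$ with respect to the $L_1$ distance. It is not a global maximizer.*

## 5. Discussion and conclusion

For one table satisfying (A), the log-concave likelihood has the main practical properties of a concave one. The fitted probabilities are unique, a first-order condition certifies global optimality, and exact EM needs no restarts. Equal class widths are not required. Theorem 8 shows that the absence of spurious maxima does not extend to general interval censoring.

Our results concern the exact projection step and give no rate of convergence for EM. We also make no claim that the MLE estimates the density more accurately than MALC. Indeed, Danisman et al. (2026) report that an estimator designed to be compatible did worse than MALC in practice. It would be interesting to know whether Theorem 3 has an analogue for right-censored data or for multivariate tables.

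## Supplementary Material: Proofs

Throughout, $\psi(x)=x-1-\log x$. This function is strictly convex and nonnegative, and it vanishes only at $x=1$.

### A. Proof of Lemma 2

The function $f^*-f$ has zero mass and zero first moment, so it changes sign at least twice. It is negative on $(A,B)$, and hence $w_f,w_f'>1$.

**Bounded supports.** Suppose that all endpoints are finite, so that $\lambda_f,\lambda_f'>0$. Put $\delta=B-A$. For $h\in\{f,g\}$, let $\theta$ be the slope of $\log h$, and define on $[0,1]$
$$J_h(u)=h(\xi_h+)+\theta u,\qquad \Lambda_h=\lambda_h\mathbb I_{[0,\rho)}+\lambda_h'\mathbb I_{[\rho,1]},\qquad d_h=\frac1{J_h}-\frac1{J_h+\Lambda_h}.$$

Since $h'=\theta h$, the value of $h$ at its $u$-quantile is $J_h(u)$. The density $h^*$ satisfies the same differential equation on each of its two pieces. Integrating inwards from the two endpoints shows that the value of $h^*$ at its own $u$-quantile is $J_h(u)+\Lambda_h(u)>0$, for $u\ne\rho$.

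The quantile functions $Q$ of $h$ and $Q^*$ of $h^*$ both run from $\xi_h$ to $\xi_h'$. Their derivatives are $1/J_h$ and $1/(J_h+\Lambda_h)$, except that $Q^*$ jumps from $A$ to $B$ at $\rho$. Therefore
$$\int_0^\rho\frac{du}{J_h+\Lambda_h}=A-\xi_h,\qquad \int_\rho^1\frac{du}{J_h+\Lambda_h}=\xi_h'-B,\qquad\int_0^1d_h=\delta .\tag{4}$$

The function $(u-\rho)(Q-Q^*)$ is continuous and vanishes at $0$ and $1$. Integrating its derivative gives $\int(Q-Q^*)=-\int(u-\rho)d_h$. For $h=f$ the left side is zero, by the assumption on the means. With (4), this gives
$$\int_0^1J\,d_f=\delta J(\rho)\quad\text{for every affine }J.\tag{5}$$

Next, $\log(1+\Lambda_h/J_h)$ has derivative $-\theta d_h$ away from $\rho$. It equals $\log w_h$ at $0$ and $\log w_h'$ at $1$. Integration by parts against $u-\rho$ yields
$$\int_0^1\log\Big(1+\frac{\Lambda_h}{J_h}\Big)=K(h)+\int_0^1\{J_h-J_h(\rho)\}\,d_h .$$
Since $J_hd_h=\Lambda_h/(J_h+\Lambda_h)$, we obtain
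$$K(h)=\delta J_h(\rho)+\int_0^1\Big\{\log\frac{J_h+\Lambda_h}{J_h}-\frac{\Lambda_h}{J_h+\Lambda_h}\Big\}.\tag{6}$$

Let $G$ denote the left side of (2). By (4), its two linear terms sum to
$$\int_0^1\frac{\Lambda_f}{J_g+\Lambda_g}-\int_0^1\frac{\Lambda_f}{J_f+\Lambda_f}.$$
Hence, by (6),
$$G=\delta(J_g-J_f)(\rho)+\int_0^1\Big\{\log\frac{J_g+\Lambda_g}{J_g}-\log\frac{J_f+\Lambda_f}{J_f}+\frac{\Lambda_f-\Lambda_g}{J_g+\Lambda_g}\Big\}.$$
Put
$$U_1=\frac{J_g}{J_f},\qquad U_2=\frac{J_g+\Lambda_f}{J_f+\Lambda_f},\qquad U_3=\frac{J_g+\Lambda_f}{J_g+\Lambda_g}.$$
By (5), the first term of $G$ is $\int(U_1-U_2)$. The remaining integrand is $\log U_2-\log U_1-\log U_3+U_3-1$. Thus
$$G=\int_0^1\{\psi(U_1)-\psi(U_2)+\psi(U_3)\}\,du.\tag{7}$$

Because $\Lambda_f>0$, either $U_1=U_2=1$ or $U_2$ lies strictly between $1$ and $U_1$. So the integrand in (7) is nonnegative, and it vanishes only where $U_1=U_3=1$.

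If it vanishes on $(0,\rho)$, then $J_g=J_f$ and $\lambda_g=\lambda_f$. The first identity in (4) then gives $\xi_g=\xi_f$. A density in $\mathcal E$ is determined by its finite left endpoint, its value there and its slope. Hence $g=f$.

**Unbounded support.** At most one endpoint of $f$ is infinite. By reflection, suppose that $\xi_f'=\infty$, so that $\xi_f$ and $\xi_g$ are finite.

For $M>B$, let $f_M$ and $g_M$ be $f$ and $g$ conditioned on $(-\infty,M)$. There is a unique $\rho_M\in(0,1)$ for which $f_M$ satisfies the assumption on the means, and $\rho_M\to\rho$. Apply (7) to $f_M,g_M,\rho_M$.

The number $\lambda'_{f_M}$ is exponentially small in $M$, while $|\xi'_{g_M}-M|\le M-B$. So the left side of (7) converges to $G$. On $(0,\rho)$ the integrand converges pointwise to the same expression for $f$ and $g$. By Fatou's lemma,
$$G\ge\int_0^\rho\{\psi(U_1)-\psi(U_2)+\psi(U_3)\}\,du\ge0 .$$
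The first identity in (4) is still valid, so the equality case follows as before. ∎

### B. A stationary density is a global maximizer

This section uses only $k\geq 3$ and $q_1,q_k>0$. Let $f$ be stationary, and write $c=c_f$. By Lemma 1(a), $(s,t)\subset S$. Let $g$ be feasible. We prove:

> **(B)** $\ell(g)\le\ell(f)$. If equality holds, then $p(g)=p(f)$, and $g=f$ on $\{D_f>0\}$.

**Step 1: weights.** Let $P=(\xi,\xi')\subset(s,t)$. Its *cells* are the nonempty sets $P\cap I_j$. A *weight* on $P$ is a function $w\ge0$, constant on cells, such that
$$\int_P(w-1)f=\int_Px(w-1)f=0,\qquad D^w(x):=\int_\xi^x(x-y)(w-1)f\,dy\ge0\quad(x\in P).$$
Then also $D^w(x)=\int_x^{\xi'}(y-x)(w-1)f\,dy$. The weight is *strict* if $D^w>0$ on $P$. By Lemma 1(b), $c$ is a weight on $(s,t)$.

The two formulas for $D^w$ show that a weight is at least $1$ on both end cells. A strict weight exceeds $1$ there, and so it is below $1$ on some inner cell.

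At an interior zero of $D^w$, its derivative also vanishes. Hence $w$ is a strict weight on each component of $\{D^w>0\}$. Each component contains a whole class, so there are finitely many. The rest of $P$ consists of finitely many points and intervals, and $w=1$ on those intervals. We call this the *splitting* of $P$ by $w$.

**Step 2: matching $f$ with $g$.** Let $r=\log\{p_j(g)/p_j(f)\}$ on $I_j$. Then
$$\int_s^t(cr-e^r+1)f=\ell(g)-\ell(f)+1-\sum_jp_j(g)\ \ge\ \ell(g)-\ell(f).\tag{8}$$
For $x\in(s,t)$, define $\tau(x)\in S$ and $b(x)$ by
$$\int_{a_1}^{\tau(x)}g=\int_s^xe^rf,\qquad b(x)=f(x)\{\tau(x)-x\}.$$
The map $\tau$ is continuous and strictly increasing, takes values where $g>0$, and fixes $a_2,\dots,a_k$. Thus $b$ is continuous and vanishes at these grid points. Consequently $(w-1)b$ *is continuous for every weight $w$*.

Suppose that a component of $\{D_f>0\}$ begins at $s$. Then $c>1$ on $I_1$, so $s=a_1$ by (S2), and $\log f$ is affine on $I_1$. There are two cases.

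- If $a_1$ is finite, then $\tau(s+)\ge a_1$ is finite, and $b(s+)$ is finite and nonnegative.
- If $a_1=-\infty$, then on $I_1$ the value $f(x)$ is a constant multiple of $\int_{-\infty}^{\tau(x)}g$. Since $g$ has a finite mean and $xf(x)\to0$, we get $b(s+)=0$.

If no component begins at $s$, then $c=1$ near $s$. The same reasoning applies at $t$. Hence
$$\big[(c-1)b\big]_{s+}^{t-}\le0.\tag{9}$$
We have also shown that $\tau$ has a finite limit at every finite endpoint of a component, and that $b\to0$ at an infinite one.

For a weight $w$ on $P$, define
$$\Delta(P,w)=\big[(w-1)b\big]_{\xi+}^{\xi'-}-\int_P(wr-e^r+1)f .$$
We use this only when $w=c$ or $P\subset\{D_f>0\}$, so the limits exist. The quantity $\Delta$ is affine in $w$. By continuity of $(w-1)b$, it is additive over the splitting of $P$ by $w$. Also
$$\Delta(P,1)=\int_P\psi(e^r)f\ge0,$$
with equality only if $r=0$ on $P$.

> **Claim.** If $P\subset\{D_f>0\}$ and $w$ is a strict weight on $P$, then $\Delta(P,w)\ge0$. Equality implies that $g=f$ and $r=0$ on $P$.

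Note that $\log f$ is affine on such a $P$. Let $(\xi,A)$ and $(B,\xi')$ be its end cells, so that $A<B$ are grid points. We use induction on the number $N\ge2$ of cells on which $w>0$.

**Step 3: the case $N=2$.** Here $w=0$ on $(A,B)$. Divide both $f$ and $g$ by $\int_Pf$. This leaves $r$ and $\tau$ unchanged and multiplies $\Delta$ by a positive constant.

Restricted to $P$, $f$ now belongs to $\mathcal E$. With $\rho=\int_\xi^Awf$, we have $f^*=wf$, which has the same mean as $f$.

Put $\eta=\tau(\xi+)$ and $\eta'=\tau(\xi'-)$. Each is finite whenever the corresponding endpoint of $P$ is, so at most one is infinite. Let $r_L,r_R$ be the values of $r$ on the end cells. By the definition of $\tau$,
$$\int_\eta^Ag=e^{r_L}\int_\xi^Af,\qquad\int_B^{\eta'}g=e^{r_R}\int_B^{\xi'}f,\qquad\int_\eta^{\eta'}g=\int_Pe^rf .$$

Choose $Z>0$ and $\tilde g\in\mathcal E$ with support $(\eta,\eta')$ so that $Z\tilde g$ has the same mass as $g$ on each of $(\eta,A)$ and $(B,\eta')$. This is possible because the ratio of these two masses ranges over $(0,\infty)$ as the slope of $\log\tilde g$ varies. (Similar mass-preserving replacements appear in Dümbgen, Rufibach and Schuhmacher, 2014.)

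The concave function $\log(g/Z\tilde g)$ has a zero in each of the two intervals, so it is nonnegative on $[A,B]$. Thus $\int_\eta^{\eta'}g\ge Z$. In the case of equality, it vanishes on $[A,B]$ and is therefore nonpositive elsewhere. The equal masses then force $g=Z\tilde g$ on $(\eta,\eta')$.

Since $\int_Pwrf=\rho r_L+(1-\rho)r_R=\log Z+K(f)-K(\tilde g)$, we have
$$\Delta(P,w)=\Big(\int_\eta^{\eta'}g-Z\Big)+\psi(Z)+\big\{K(\tilde g)-K(f)+\lambda_f(\xi-\eta)+\lambda_f'(\eta'-\xi')\big\},$$
with the convention of Lemma 2 at an infinite endpoint. All three terms are nonnegative, the last by Lemma 2. If all vanish, then $Z=1$, $(\eta,\eta')=P$ and $g=f$ on $P$. Then $\tau$ maps each cell onto itself, and so $r=0$ on $P$.

**Step 4: the case $N\ge3$.** Choose an inner cell $C$ on which $w$ has a value $\alpha>0$. The conditional mean of $f$ on $C$ lies strictly between its conditional means on the two end cells. So there is a function $v$, equal to $-1$ on $C$, to positive constants on the end cells and to zero elsewhere, with $\int_Pvf=\int_Pxvf=0$. Put
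$$R(x)=\int_\xi^x(x-y)vf\,dy=\int_x^{\xi'}(y-x)vf\,dy .$$
This function is positive on $P\setminus C$ and concave on $C$, hence positive on $P$.

The ratio $D^w/R$ is continuous, positive, and constant on each end cell. It therefore attains its minimum $\beta>0$ at some $x^*\in[A,B]$. Define
$$w^+=w+\alpha v,\qquad w^-=w-\beta v .$$

The function $w^+$ is a strict weight with $N-1$ positive cells, so the Claim holds for it.

For $w^-$ we have $D^{w^-}=D^w-\beta R\ge0$. This forces $w^-\ge1$ on the end cells. So $w^-$ is a weight, positive on the same cells as $w$. Since $D^{w^-}(x^*)=0$, each component of $\{D^{w^-}>0\}$ misses an end cell of $P$, and so has at most $N-1$ positive cells. Splitting $P$ by $w^-$ and applying the induction hypothesis gives $\Delta(P,w^-)\ge0$.

Finally,
$$\Delta(P,w)=\frac{\beta\,\Delta(P,w^+)+\alpha\,\Delta(P,w^-)}{\alpha+\beta}\ge0 .$$
Equality forces $\Delta(P,w^+)=0$, which gives the equality statement. This proves the Claim.

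**Step 5: conclusion.** Split $(s,t)$ by $c$ into intervals $P$. By (8) and (9),
$$\ell(g)-\ell(f)\le-\sum_P\Delta(P,c)\le0 .$$
If $\ell(g)=\ell(f)$, every term vanishes. Then $r=0$ throughout, and $g=f$ on $\{D_f>0\}$. ∎

### C. Compactness

Fix $\varepsilon>0$ and a bounded class $I_j$. Let $\mathcal K$ be the set of $f\in\mathcal F$ with $p_1(f),p_j(f),p_k(f)\ge\varepsilon$.

There are universal constants $c_1,c_2>0$ such that every $f\in\mathcal F$ with mean $\mu$ and variance $\sigma^2$ satisfies
$$f(x)\le c_1\sigma^{-1}e^{-c_2|x-\mu|/\sigma}$$
(see Kim and Samworth, 2016). On $\mathcal K$ we have $\sigma^2\ge p_1p_k(a_k-a_2)^2$ and $\varepsilon\le c_1|I_j|/\sigma$. Chebyshev's inequality then bounds $\mu$. So the members of $\mathcal K$ have a common bounded envelope with exponential tails.

They are also unimodal. By Helly's selection theorem and dominated convergence, every sequence in $\mathcal K$ has a subsequence converging to a member of $\mathcal K$, both pointwise and in $L_1((1+|x|)dx)$.

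Under (A), each level set $\{\ell\ge\ell_0\}$ with $\ell_0$ finite lies in such a $\mathcal K$. It is closed, and $\ell$ is continuous on it.

### D. Proof of Theorem 3

Existence follows from Section C. Clearly (i) implies (ii), and (iii) implies (i) by (B). It remains to show that a feasible local maximizer $f$ is stationary.

First, $f$ vanishes outside $S$. Otherwise the density proportional to $f(x)e^{-\varepsilon\,\mathrm{dist}(x,S)}$ would have larger likelihood, and it tends to $f$ as $\varepsilon\downarrow0$.

By Lemma 1(a), $Tf$ therefore has the same support as $f$. Let $f_\varepsilon=f^{1-\varepsilon}(Tf)^\varepsilon/Z_\varepsilon$, where the normalizing constant satisfies $Z_\varepsilon\le1$ by Hölder's inequality. Then $f_\varepsilon\in\mathcal F$, and $f_\varepsilon\to f$ in $L_1$ by dominated convergence. By (1),
$$\ell(f_\varepsilon)-\ell(f)\ge\varepsilon\int c_ff\log(Tf/f),$$
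which is positive unless $Tf=f$. This proves (S1).

Now suppose that $s>a_1$ and $p_1(f)\ne q_1$. Since $D_f\ge0$, we have $q_1>p_1(f)$. Hence $D_f>0$ on $(s,a_2)$, and $\log f$ is affine there. Extend this affine piece slightly to the left, adding mass $\varepsilon$ within $I_1$, and renormalize. The log-likelihood changes by
$$q_1\log\{1+\varepsilon/p_1(f)\}-\log(1+\varepsilon),$$
which is positive for small $\varepsilon$. This is a contradiction. The right endpoint is treated in the same way, so (S2) holds. ∎

### E. Proof of Theorem 4

Let $f$ and $g$ be maximizers. Since $f$ is stationary, (B) gives $p(g)=p(f)$, and $g=f$ on $\{D_f>0\}$. By the splitting and (S2), a class on which $c_f\ne1$ lies in $\{D_f>0\}$, apart from finitely many points. This proves the first assertion.

If $\kappa=1$, then $q=\hat p$ and (3) is an identity. Otherwise $\kappa<1$, and
$$q'=\frac{q-\kappa\hat p}{1-\kappa}$$
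is a probability vector. Its first and last entries are positive, because $c_f\ge1$ on the end classes.

Replacing $q$ by $q'$ multiplies both $c_f-1$ and $D_f$ by $1/(1-\kappa)$ on $S$. By Lemma 1(b), $f$ is stationary for $q'$ as well. So (B) gives $\sum_jq_j'\log\{\hat p_j/p_j(g)\}\ge0$ for every feasible $g$, and this is (3). ∎

### F. Proof of Theorem 5

We begin with the standard argument for EM (Wu, 1983). The values $\ell(f_m)$ are nondecreasing, so the iterates stay in a compact level set, contained in some $\mathcal K$. By Section C and Lemma 1(c), $T$ is continuous there. Any limit point $f$ therefore satisfies $\ell(Tf)=\lim\ell(f_m)=\ell(f)$, and so $Tf=f$.

By Theorem 3, it suffices to show that $f>0$ on $S$. We treat $I_1$, the argument for $I_k$ being symmetric. All iterates are positive on $S$, by Lemma 1(a). Let $\varphi_m'$ denote the right derivative of $\log f_m$.

Let $D$ be the function of Lemma 1(b) for $h=c_{f_m}f_m$ and $f_{m+1}$. No component of $\{D>0\}$ is contained in $I_1$. Indeed, on such a component $\log(h/f_{m+1})$ would be concave, so $\{D''>0\}$ would be an interval. Since $D$ and $D'$ tend to zero at both ends and $D>0$ in between, this interval would reach both ends. Then $D'$ would be strictly increasing from zero to zero, which is impossible.

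Hence there is a $\zeta\in[a_1,a_2]$ with the following two properties.

- On $(a_1,\zeta)$ we have $D=0$, so $f_{m+1}$ is a constant multiple of $f_m$.
- On $(\zeta,a_2)$ the function $\log f_{m+1}$ is affine.

If the second interval is nonempty and the slope there is $\theta>0$, then concavity gives $p_1(f_{m+1})\le f_{m+1}(a_2)/\theta$. So $\theta\le C_0$ for a constant $C_0>0$ depending only on $\mathcal K$. Therefore, for all $x\in I_1$,
$$\varphi_{m+1}'(x)\le\max\{\varphi_m'(x),C_0\}.$$

By induction, $\varphi_m'(x)\le C_x:=\max\{\varphi_0'(x),C_0\}$. Concavity then gives
$$f_m(x)\ge f_m(a_2)\,e^{-C_x(a_2-x)}.$$
Pass to a pointwise convergent subsequence. The limit $f$ is feasible, so $f(a_2)>0$, and hence $f(x)>0$. The remaining assertions follow from Theorem 4. ∎

### G. Proof of Corollary 6

Let $q,q'$ have all entries at least $\varepsilon>0$, and write $\hat p,\hat p'$ for their fits. Comparison with a fixed Gaussian density shows that the maximal log-likelihood is at least $-C_1$, where $C_1$ depends only on the grid. Hence all entries of $\hat p$ and $\hat p'$ are at least $e^{-C_1/\varepsilon}$.

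By Pinsker's inequality, (3), and the optimality of $\hat p'$ for $q'$,
$$\frac\varepsilon2\|\hat p-\hat p'\|_1^2\le\sum_jq_j\log\frac{\hat p_j}{\hat p_j'}\le\sum_j(q_j-q_j')\log\frac{\hat p_j}{\hat p_j'}\le e^{C_1/\varepsilon}\|q-q'\|_1\|\hat p-\hat p'\|_1 .$$
This is the Lipschitz property. The law of large numbers and the central limit theorem for $q^{(n)}$ give the convergence statements. If the true density is log-concave, it has zero divergence from $q^{(0)}$, and so $\hat p(q^{(0)})=q^{(0)}$. ∎

### H. Proof of Theorem 7

Extend the family to a finite partition of $\mathbb R$ into intervals. Keep only the classes to which both $g_0$ and $g_1$ give positive mass, since the inequality is trivial for the others. The remaining $k$ classes are consecutive. Put
$$y_j=(1-\gamma)\log p_j(g_0)+\gamma\log p_j(g_1).$$
By Hölder's inequality, $\sum_je^{y_j}\le1$. If $k\le2$, a suitable uniform density therefore works.

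Let $k\ge3$. For strictly positive probability vectors $q$, put $V(q)=\sum_jq_j\log\hat p_j(q)$. By optimality, $V(q)\ge\sum_jq_jy_j$ and
$$\sum_j(q_j'-q_j)\log\hat p_j(q)\le V(q')-V(q)\le\sum_j(q_j'-q_j)\log\hat p_j(q').$$
By Corollary 6, $V$ is therefore differentiable along the open simplex, with gradient $\log\hat p(q)$.

For $\varepsilon>0$, the function $V(q)-\sum_jq_jy_j-\varepsilon\sum_j\log q_j$ tends to infinity at the boundary of the simplex. At a minimizer $q$, there is a number $\nu$ with
$$\log\hat p_j(q)-y_j-\varepsilon/q_j=\nu\quad\text{for all }j.$$
Multiplying by $q_j$ and summing gives $\nu\ge-k\varepsilon$. So an MLE for this $q$ has $p_j\ge e^{y_j-k\varepsilon}$ for every $j$. Let $\varepsilon\downarrow0$ and use Section C. ∎

### I. Proof of Theorem 8

Let $f$ be the uniform density on $(-1000,1000)$, and let $n=\sum_in_i=1902$.

**It is not a global maximizer.** Take $g\propto e^{-|x|/100}$ on $(-1000,1000)$. The ratio of the $g$-mass to the $f$-mass is at least $(2-e^{-0.01})/1.001>1.0089$ on each long class. It is at least $10e^{-10}$ on each short class. Hence
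$$L(g)-L(f)>2(950\times0.0088-7.7)>1.$$

**It is a strict local maximizer.** Suppose that $g_m\to f$ in $L_1$, with $g_m\in\mathcal F$, $g_m\ne f$ and $L(g_m)\ge L(f)$. By log-concavity, $g_m\to f$ pointwise on $(-1000,1000)$. For large $m$, modify $g_m$ in two steps.

1. Restrict it to $(-1000,1000)$ and renormalize. This strictly increases $L$ unless it changes nothing.
2. On each of the two outer unit intervals, replace it by the log-affine function that has the same mass and joins continuously at $\pm999$. This leaves $L$ unchanged. It preserves log-concavity, because the original log-density lies below its tangents at $\pm999$.

Call the result $\tilde g_m$. If $\tilde g_m=f$, then log-concavity and the equal masses show that the density after the first step was already $f$. Since $L(g_m)\ge L(f)$, this would give $g_m=f$. Thus $\tilde g_m\ne f$ and $L(\tilde g_m)\ge L(f)$.

The two outer slopes of $\log\tilde g_m$ tend to zero. Suppressing $m$, we can therefore write $\tilde g_m\propto e^u$ with
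$$u(x)=\theta x-\int(x-\xi)_+\,d\mu(\xi).$$
Here $\mu$ is a positive measure on $[-999,999]$ of total mass $M$, and $(0,0)\ne(\theta,M)\to(0,0)$.

Put $h=\sum_in_i\mathbb I_{C_i}/|C_i|$ and $\beta=950/1001$. On $(-1000,1000)$,
$$h-nf=\beta\,\mathbb I_{\{|x|<1\}}+\mathbb I_{\{|x|>999\}}-\frac{1+\beta}{1000}.$$
This function is even and has zero mass. So $D(\xi)=\int(x-\xi)_+(h-nf)\,dx$ is even. For $0\le\xi\le999$ and $z=1000-\xi$,
$$D(\xi)\ge z-\frac12-\frac{(1+\beta)z^2}{2000}\ge0.49 .$$
The last inequality holds because the middle expression is concave in $z$ and exceeds $0.49$ at $z=1$ and $z=1000$. Hence $\int u(h-nf)=-\int D\,d\mu\le-0.49M$.

Let $E_i$ and $E$ denote uniform averages over $C_i$ and over $(-1000,1000)$. A second-order cumulant expansion gives
$$\begin{aligned}L(\tilde g_m)-L(f)&=\sum_in_i\log E_ie^u-n\log Ee^u\\&=\int u(h-nf)-\frac{\theta^2}{24}\sum_in_i\big(2000^2-|C_i|^2\big)+O\big(|\theta|M+M^2+|\theta|^3\big).\end{aligned}$$
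This is negative for all sufficiently small $(\theta,M)\ne(0,0)$, which is a contradiction. ∎
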